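# A Short Proof of the Kuhn Tucker Conditions in Nonsmooth Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiobjective problem on $\mathbb{R}^n$ with locally Lipschitz objectives and inequality constraints and differentiable equality constraints is studied. Gupta and Srivastava [Filomat 31, 781–797 (2017)] obtained Karush-Kuhn-Tucker (KKT) multipliers at its efficient and weak efficient solutions. They assumed $\partial^c$-quasiconcave objectives, closedness of a cone generated by the constraints, and either a generalized Abadie constraint qualification or a generalized Guignard constraint qualification with a convex feasible set. We prove their theorem by one short argument which covers all these cases and does not use quasiconcavity. It takes the point of least norm in a closed convex set and shows that this point is zero. No theorem of the alternative is invoked. Examples show that the closedness and convexity assumptions cannot be omitted.

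*2020 Mathematics Subject Classification.* Primary 90C29; Secondary 90C46, 49J52

*Keywords.* Multiobjective optimization, KKT conditions, Clarke subdifferential, point of least norm

## 1. Introduction

KKT conditions express optimality through multipliers attached to the objectives and the constraints. In a multiobjective problem they are called weak if at least one objective is required to have a positive multiplier. Even weak KKT conditions can fail at a solution, so one assumes a constraint qualification, which ties the linearized problem to the actual feasible set.

Maeda [11] formulated a qualification of Guignard type for differentiable multiobjective problems. Rizvi et al. [12] and Burachik and Rizvi [3] worked with sets $M^i$, each involving a single objective. Gupta and Srivastava [8] carried this approach over to locally Lipschitz data through two qualifications, (GACQ) and (GGCQ). Their main result is the multiplier rule in [8, Theorems 3.2 and 3.4]. Its proof has two stages. A linearized system is shown to be inconsistent, by a separate argument for each qualification. The multipliers are then taken from a theorem of the alternative due to Jiménez and Novo [9].

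Later, Xiao et al. [14, Theorem 4.1 and Remark 4.1] unified the first stage for problems with inequality constraints. They observed that the hypotheses of [8] place the linearized descent directions in the tangent cone of the feasible set, and that quasiconcavity is unnecessary. Their theorem ends with the inconsistent system, so the second stage is still needed. Related multiplier rules for semi-infinite problems are given by Kanzi and Nobakhtian [10] and Goberna and Kanzi [7].

In this paper the two stages are replaced by one. We add the convex hull of the objective subdifferentials to the closed cone generated by the constraints, and take the point $z$ of least norm in the sum. Under either set of hypotheses, $-z$ is tangent to the feasible set, and every objective decreases along it at rate at least $\|z\|^2$. Weak efficiency forces $z=0$, and when the constraint cone is closed this equation is the multiplier rule.

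The least norm device is classical. It underlies the usual proof of the separation theorem, as well as the multiobjective steepest descent directions of Fliege and Svaiter [5] and Gebken and Peitz [6]. Closest to our use is Attouch et al. [2, Definition 1.6 and Proposition 1.7], where the objectives are convex and the cone is the normal cone of a convex set. We also use the two observations of [14] just mentioned. Our contribution is the resulting direct proof of the theorem of [8].

The paper has four sections. Section 2 fixes notation and states the textbook facts we need. Section 3 contains the theorem, its proof and examples. Section 4 compares the proof with the earlier ones.

## 2. Notations and Preliminaries

For vectors $x,y$, the relations $x<y$ and $x\leqq y$ are understood componentwise, while $x\le y$ means $x\leqq y$ and $x\ne y$. Between real numbers, $\le$ has its usual meaning. The norm is Euclidean.

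We write $\operatorname{cl}E$, $\operatorname{co}E$, $\operatorname{cone}E$ and $\operatorname{lin}E$ for the closure, convex hull, generated cone and linear span of $E\subseteq\mathbb{R}^n$. The last two always contain $0$, also when $E=\emptyset$. Recall that in $\mathbb{R}^n$ the convex hull of a compact set is compact, and the sum of a compact set and a closed set is closed.

**Definition 2.1.** The *tangent cone* $T(E;\bar x)$ at $\bar x\in E$ consists of all $d\in\mathbb{R}^n$ for which there are sequences $t_s\downarrow0$ and $d_s\to d$ with $\bar x+t_sd_s\in E$.

This cone is closed, grows with $E$, and is convex when $E$ is convex [13, Chapter 6].

**Definition 2.2.** [4] For a locally Lipschitz function $\phi:\mathbb{R}^n\to\mathbb{R}$, the *Clarke directional derivative* and *Clarke subdifferential* at $\bar x$ are

$$\phi^o(\bar x;d)=\limsup_{x\to\bar x,\ t\downarrow0}\frac{\phi(x+td)-\phi(x)}{t},$$

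$$\partial^c\phi(\bar x)=\{\xi\in\mathbb{R}^n:\langle\xi,v\rangle\le\phi^o(\bar x;v)\ \ \forall\,v\in\mathbb{R}^n\}.$$

The next notion is needed only for comparison with [8].

**Definition 2.3.** Such a function $\phi$ is *$\partial^c$-quasiconcave* at $\bar x$ if $\phi(x)\ge\phi(\bar x)$ implies $(-\phi)^o(\bar x;x-\bar x)\le0$.

From nonsmooth analysis we use just the following basic property.

**Lemma 2.1.** [4, Proposition 2.1.2] *If $\phi:\mathbb{R}^n\to\mathbb{R}$ is locally Lipschitz, then $\partial^c\phi(\bar x)$ is nonempty, convex and compact, and*

$$\phi^o(\bar x;d)=\max\{\langle\xi,d\rangle:\xi\in\partial^c\phi(\bar x)\}\quad\forall\,d\in\mathbb{R}^n.$$

## 3. Kuhn Tucker Conditions under (GACQ) and (GGCQ)

The problem under study is

$$\text{(MOP)}\qquad\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\leqq0,\ \ h(x)=0.$$

Here $f:\mathbb{R}^n\to\mathbb{R}^p$ and $g:\mathbb{R}^n\to\mathbb{R}^m$ are locally Lipschitz, and $h:\mathbb{R}^n\to\mathbb{R}^r$ is differentiable. Their components are indexed by $I$, $J$ and $K$ respectively. The feasible set is $S$, and $J(\bar x)=\{j\in J:g_j(\bar x)=0\}$.

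**Definition 3.1.** A point $\bar x\in S$ is *efficient* if no $y\in S$ satisfies $f(y)\le f(\bar x)$, and *weak efficient* if no $y\in S$ satisfies $f(y)<f(\bar x)$.

For $\bar x\in S$ and $i\in I$, put

$$M^i(\bar x)=\{x\in S:f_i(x)\le f_i(\bar x)\},$$

$$L(M^i(\bar x);\bar x)=\{d:\ f_i^o(\bar x;d)\le0,\ \ g_j^o(\bar x;d)\le0\ \ \forall j\in J(\bar x),\ \ \nabla h_k(\bar x)d=0\ \ \forall k\in K\}.$$

**Definition 3.2.** [8] The generalized Abadie and generalized Guignard constraint qualifications at $\bar x$ are

$$\text{(GACQ)}\qquad L(M^i(\bar x);\bar x)\subseteq T(M^i(\bar x);\bar x)\quad\text{for some } i\in I,$$

$$\text{(GGCQ)}\qquad L(M^i(\bar x);\bar x)\subseteq\operatorname{cl}\operatorname{co}T(M^i(\bar x);\bar x)\quad\text{for some } i\in I.$$

Finally, let

$$C=\operatorname{co}\bigcup_{i\in I}\partial^cf_i(\bar x),\qquad D=\operatorname{cone}\operatorname{co}\Big(\bigcup_{j\in J(\bar x)}\partial^cg_j(\bar x)\Big)+\operatorname{lin}\{\nabla h_k(\bar x):k\in K\}.$$

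The set $C$ is nonempty, convex and compact, and $D$ is a convex cone containing $0$.

**Theorem 3.1.** *Let $\bar x$ be a weak efficient solution of (MOP). Suppose that (GACQ) holds at $\bar x$, or that (GGCQ) holds at $\bar x$ and $S$ is convex. Then*

$$0\in C+\operatorname{cl}D.\tag{3.1}$$

*If in addition $D$ is closed, there is $(\lambda,\mu,\nu)\in\mathbb{R}^p\times\mathbb{R}^m\times\mathbb{R}^r$ with $\lambda\geqq0$, $\sum_i\lambda_i=1$ and $\mu\geqq0$ such that*

$$\sum_{i\in I}\lambda_if_i^o(\bar x;v)+\sum_{j\in J}\mu_jg_j^o(\bar x;v)+\sum_{k\in K}\nu_k\nabla h_k(\bar x)v\ge0\quad\forall\,v\in\mathbb{R}^n,\tag{3.2}$$

$$\mu_jg_j(\bar x)=0\quad\forall\,j\in J.\tag{3.3}$$

*Proof.* Let $z$ be the point of least norm in the closed convex set $A=C+\operatorname{cl}D$, and put $d=-z$. For $w\in A$, the function $t\mapsto\|z+t(w-z)\|^2$ on $[0,1]$ is smallest at $t=0$. Differentiating there gives

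$$\langle w-z,d\rangle\le0.\tag{3.4}$$

Since $\operatorname{cl}D$ is a convex cone containing $0$, we may take in turn $w\in\partial^cf_i(\bar x)$, $w\in z+\partial^cg_j(\bar x)$ and $w=z\pm\nabla h_k(\bar x)$, for $i\in I$, $j\in J(\bar x)$ and $k\in K$. By Lemma 2.1 this yields

$$f_i^o(\bar x;d)\le-\|d\|^2,\qquad g_j^o(\bar x;d)\le0,\qquad\nabla h_k(\bar x)d=0.\tag{3.5}$$

Thus $d\in L(M^i(\bar x);\bar x)$ for every $i$. As $M^i(\bar x)\subseteq S$, (GACQ) puts $d$ in $T(S;\bar x)$. Likewise (GGCQ) puts $d$ in $\operatorname{cl}\operatorname{co}T(S;\bar x)$, which equals $T(S;\bar x)$ for convex $S$. In both cases there are points $\bar x+t_sd_s\in S$ with $t_s\downarrow0$ and $d_s\to d$. For every $i\in I$, the Lipschitz property and then (3.5) give

$$f_i(\bar x+t_sd_s)=f_i(\bar x+t_sd)+o(t_s)\le f_i(\bar x)-t_s\|d\|^2+o(t_s).\tag{3.6}$$

If $d\ne0$, these feasible points strictly improve all objectives for large $s$, contrary to weak efficiency. Hence $z=0$, which is (3.1).

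If $D$ is closed, (3.1) writes $0$ as a convex combination of subgradients of the $f_i$, plus a nonnegative combination of subgradients of the active $g_j$, plus a linear combination of the $\nabla h_k(\bar x)$. Take the inner product with $v$, and bound each subgradient term by the corresponding $f_i^o(\bar x;v)$ or $g_j^o(\bar x;v)$. Collecting the coefficients, which do not depend on $v$, and setting $\mu_j=0$ for $j\notin J(\bar x)$, we obtain (3.2) and (3.3). □

The inconsistency of the linearized system, from which [8] starts, now comes out as a consequence.

**Corollary 3.1.** *Let $\bar x$ be a weak efficient solution of (MOP). Suppose that (GACQ) holds at $\bar x$, or that (GGCQ) holds at $\bar x$ and $S$ is convex. Then, whether or not $D$ is closed, no $v\in\mathbb{R}^n$ satisfies*

$$f_i^o(\bar x;v)<0\ \ \forall i\in I,\qquad g_j^o(\bar x;v)\le0\ \ \forall j\in J(\bar x),\qquad\nabla h_k(\bar x)v=0\ \ \forall k\in K.$$

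*Proof.* For such a $v$, the function $\langle\cdot,v\rangle$ would be negative on $C$ and nonpositive on $\operatorname{cl}D$, contradicting (3.1). □

**Remark 3.1.** Efficient solutions are weak efficient. Hence Theorem 3.1 contains Theorem 3.2 of [8] (efficient solutions under (GACQ)), Remark 3.3 of [8] (weak efficient solutions under (GACQ)) and Theorem 3.4 of [8] (weak efficient solutions under (GGCQ) with $S$ convex). These three multiplier rules all assume that $D$ is closed. Corollary 3.1 contains Theorems 3.1 and 3.3 of [8]. All five statements there also require every $f_i$ to be $\partial^c$-quasiconcave at $\bar x$.

**Remark 3.2.** The qualification is applied to one vector only, namely $d=-z$. So at any weak efficient solution, $d\in T(S;\bar x)$ implies (3.1). The converse also holds, since (3.1) means $d=0$. Moreover, the points in (3.6) tend to $\bar x$, so weak efficiency in a neighbourhood of $\bar x$ is enough.

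In the following examples $n=p=2$ and $\bar x=(0,0)$. The first illustrates the theorem in the absence of quasiconcavity.

**Example 3.1.** Let $f(x,y)=(|x|-2y,\ y)$ and $g(x,y)=|x|-y$, so that $S=\{(x,y):y\ge|x|\}$. The origin is the only minimizer of $f_2$ on $S$ and is therefore efficient. The sets $M^1(\bar x)$, $T(M^1(\bar x);\bar x)$ and $L(M^1(\bar x);\bar x)$ all equal $S$, so (GACQ) holds. The cone $D=\{(a,b):b\le-|a|\}$ is closed. With $\lambda=(0,1)$ and $\mu=1$, the left side of (3.2) is $|v_1|\ge0$. However, $f_1$ is not $\partial^c$-quasiconcave at $\bar x$, because $f_1(1,0)>f_1(\bar x)$ while $(-f_1)^o(\bar x;(1,0))=1$.

Convexity of $S$ cannot be omitted under (GGCQ). This reflects a known difference between scalar and multiobjective problems; see [1].

**Example 3.2.** Let $f(x,y)=g(x,y)=(-x,-y)$ and $h(x,y)=xy$. Then $S$ is the union of the two nonnegative half-axes, and $\bar x$ is weak efficient. We have $T(M^1(\bar x);\bar x)=M^1(\bar x)=S$ and $L(M^1(\bar x);\bar x)=\mathbb{R}^2_+=\operatorname{co}S$, so (GGCQ) holds. The cone $D=-\mathbb{R}^2_+$ is closed. Yet at $v=(1,1)$ the left side of (3.2) is $-1-\mu_1-\mu_2<0$ for all admissible multipliers. Here the vector $d=(\tfrac12,\tfrac12)$ of the proof is not tangent to $S$.

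Closedness of $D$ cannot be omitted from the multiplier rule either, as a familiar second-order cone constraint shows.

**Example 3.3.** Let $f(x,y)=(y,y)$ and $g(x,y)=\sqrt{x^2+y^2}-x$. Then $S=\mathbb{R}_+\times\{0\}$ and $\bar x$ is efficient. Since $g^o(\bar x;\cdot)=g$, both $L(M^1(\bar x);\bar x)$ and $T(M^1(\bar x);\bar x)$ equal $S$, so (GACQ) holds. We have $C=\{(0,1)\}$ and $D=\{(a,b):a<0\}\cup\{(0,0)\}$. Thus (3.1) holds, but $D$ is not closed. At $v=(t,-1)$ the left side of (3.2) is

$$-1+\mu\big(\sqrt{t^2+1}-t\big),$$

which is negative for large $t$, whatever $\mu$ is.

## 4. Relation to the Earlier Proofs

The shortest earlier route known to us combines [14, Theorem 4.1], adapted to allow equality constraints, with either [9, Theorem 3.13] or a direct separation of $C$ from $-D$. The table lists the work in each route.

| | Proof in [8] | Route through [14] | Section 3 |
|---|---|---|---|
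| Prior inconsistency theorems | two | one | none |
| Descent of the objectives | quasiconcavity; under (GACQ) also a pigeonhole argument on index sets | a lemma on sequences and a subsequence argument | estimate (3.6) |
| Passage to multipliers | theorem of the alternative for sublinear systems | the same, or strong separation followed by a scaling argument on $D$ | substitution in (3.4) |

The saving does not come from moving work into a citation. The standard proof that $C$ and $-D$ can be strongly separated already uses the closedness of $C+D$, its point of least norm and inequality (3.4). The two-stage route then keeps only the existence of a separating hyperplane, recovers the signs of the linearized system from it, and appeals to a separately proved inconsistency theorem. Keeping the point of least norm gives (3.5) at once and makes these intermediate statements unnecessary. Lemma 2.1, a standard consequence of the Hahn-Banach theorem, concerns a single function and is needed on the other routes too, since it connects $D$ with the derivatives $g_j^o(\bar x;\cdot)$.

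Some duality step has to remain in any proof. Take $p=1$, $f(x)=\langle c,x\rangle$, $g_j(x)=\langle a_j,x\rangle$, no equality constraints and $\bar x=0$. Then (GACQ) holds automatically, and $D$ is finitely generated and hence closed. Theorem 3.1 becomes Farkas' lemma: if $\langle c,x\rangle\ge0$ whenever all $\langle a_j,x\rangle\le0$, then $c+\sum_j\mu_ja_j=0$ for some $\mu\geqq0$. The proof in Section 3 follows the nearest point proof of this special case, and the only analytic estimate it adds is (3.6).

## References

[1] B. Aghezzaf, M. Hachimi, On a gap between multiobjective optimization and scalar optimization, J. Optim. Theory Appl. 109 (2001) 431–435.

[2] H. Attouch, G. Garrigos, X. Goudou, A dynamic gradient approach to Pareto optimization with nonsmooth convex objective functions, arXiv:1406.1694 (2014).

[3] R. S. Burachik, M. M. Rizvi, On weak and strong Kuhn-Tucker conditions for smooth multiobjective optimization, J. Optim. Theory Appl. 155 (2012) 477–491.

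[4] F. H. Clarke, Optimization and nonsmooth analysis, Wiley, New York, 1983.

[5] J. Fliege, B. F. Svaiter, Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res. 51 (2000) 479–494.

[6] B. Gebken, S. Peitz, An efficient descent method for locally Lipschitz multiobjective optimization problems, arXiv:2004.11578 (2020).

[7] M. A. Goberna, N. Kanzi, Optimality conditions in convex multiobjective SIP, arXiv:1608.03115 (2016).

[8] R. Gupta, M. Srivastava, Constraint qualifications in nonsmooth multiobjective optimization problem, Filomat 31(3) (2017) 781–797.

[9] B. Jiménez, V. Novo, Alternative theorems and necessary optimality conditions for directionally differentiable multiobjective programs, J. Convex Anal. 9(1) (2002) 97–116.

[10] N. Kanzi, S. Nobakhtian, Optimality conditions for nonsmooth semi-infinite multiobjective programming, Optim. Lett. 8 (2014) 1517–1528.

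[11] T. Maeda, Constraint qualifications in multiobjective optimization problems: differentiable case, J. Optim. Theory Appl. 80(3) (1994) 483–500.

[12] M. M. Rizvi, M. Hanif, G. M. Waliullah, First order optimality conditions in multiobjective optimization problems: differentiable case, GANIT J. Bangladesh Math. Soc. 29 (2009) 99–105.

[13] R. T. Rockafellar, R. J-B. Wets, Variational analysis, Springer, Berlin, 1998.

[14] Y.-B. Xiao, N. V. Tuyen, J.-C. Yao, C.-F. Wen, Locally Lipschitz vector optimization problems: second-order constraint qualifications, regularity condition and KKT necessary optimality conditions, arXiv:1710.03989 (2017).
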